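\documentclass[12pt]{amsart}
\usepackage{amssymb}

\def\e{\text{\rm e}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{remark}{Remark}

\title[Optimal consumption: a short proof]{A Short Proof of Synowiec's
Theorem on Optimal Consumption with a Diffusion Short Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Synowiec's existence and approximation theorem
for the HJB equation of infinite-horizon consumption, with utility
$C^\alpha$, $0<\alpha<1$, and a non-degenerate one-dimensional diffusion
short rate. The proof rests on Jensen's inequality, the resolvent
identity and Green's formula on an interval. With the scheme written in
integral form, the four original hypotheses are replaced by local
boundedness of one explicit expectation. Under the original hypotheses
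we recover the original double limit. We also show that two
qualifications of the original monotonicity clause are necessary: it is
the inner limits that increase with the truncation level, and at small
levels the resolvent has to be positive.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a bank account earns interest at a rate $(r_t)$ governed by
\begin{equation}\label{r}
dr_t=\mu(r_t)\,dt+\sigma(r_t)\,dW_t,\qquad r_0=r,
\end{equation}
with $(W_t)$ a real Brownian motion relative to a filtration
$(\mathcal F_t)$. The holder starts with capital $v>0$ and spends at a
non-negative, progressively measurable rate $C$, so that the balance obeys
$$
dV_t=(r_tV_t-C_t)\,dt,\qquad V_0=v,
$$
up to the time $\tau_A=\inf\{t\ge0\colon V_t=0\}$. Fix $\gamma\ge0$ and
$\alpha\in(0,1)$, and write $\mathbb E^r$ for expectation when $r_0=r$.

\bigskip
\noindent\textbf{Problem A} Maximize
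$\mathbb E^r\int_0^{\tau_A}\e^{-\gamma t}C_t^\alpha\,dt$ over all such $C$.

\bigskip
This variant of Merton's problem \cite{Merton} was studied by Synowiec
\cite{S}. His main result, \cite[Theorem 2]{S}, gives a classical
solution of the Hamilton--Jacobi--Bellman (HJB) equation that satisfies a
transversality condition and an explicit upper bound, and represents it
as a double limit of resolvent iterates. His proof has four supporting
parts: a differential equation for the upper bound, a regularity lemma for
distributional solutions, a description of the domain of a Feynman--Kac
generator, and a verification theorem for problems with restricted
consumption.

Related equations have been solved by sub- and supersolutions in
\cite{FP}, \cite{T} and \cite{GW1} for stochastic interest rates, and in
\cite{GW2} and \cite{GHH} for general factor models. The existence theory
of \cite{GHH} extends Nagumo's theory of boundary value problems to open
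intervals. Smooth solutions for unbounded discount rates are obtained in
\cite{Z}. Apart from \cite{S}, the work nearest to ours in method is
\cite{AGHH}, where a non-Markovian Feynman--Kac fixed point equation is
solved by iteration between ordered barriers. We know of no proof of the
convergence of Synowiec's scheme other than his own.

The proof below needs none of his four supporting parts, no existence
theorem for non-linear equations and no positive subsolution. We bound
the iterates by the expected utility of a consumer who knows the whole
path of $(r_t)$ in advance. This function is a barrier by Jensen's
inequality, and it is never differentiated. Different truncation levels
are compared through the minimality of fixed points. Finally, a single
integral identity passes to the limit and yields $C^2$ regularity.

The truncation and the scheme are taken from \cite{S}, and the tools are
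classical. Iteration with an added linear term is the monotone method of
\cite{Sat}. Minimality of the limit of iterates started at zero is
familiar from positive dynamic programming \cite{B}. Upper bounds obtained
by revealing the future are standard in anticipative control; see
\cite{DB} and \cite{YZ}. Our contribution is the way these are combined.

\section{Preliminaries}

We keep the standing assumptions of \cite{S}. The solution of \eqref{r}
never leaves an open interval $\mathcal O$, on which $\mu$ is $C^1$,
$\sigma$ is $C^2$ and has no zeros, and $\mu'$, $\sigma'$ are bounded. In
particular $(r_t)$ is a strong Markov process. Put
$$
Qu=\tfrac12\sigma^2u''+\mu u',\qquad q(r)=\alpha r-\gamma,\qquad
F(x)=(1-\alpha)x^{\frac{\alpha}{\alpha-1}}.
$$
For a value function of the form $K(r)v^\alpha$, the HJB equation of
Problem A reads
\begin{equation}\label{hjb}
QK+qK+F(K)=0\qquad\text{in }\mathcal O.
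\end{equation}
The transversality condition asks that, for all $C$, $r$ and $v$,
\begin{equation}\label{trans}
\lim_{n\to\infty}\mathbb E^r\,\e^{-\gamma\tau_n}K(r_{\tau_n})
V_{\tau_n}^\alpha=0,\qquad\text{where }\tau_n=n\wedge\tau_A.
\end{equation}

Let $p=1/(1-\alpha)$ and $Z_t=\exp\int_0^tq(r_s)\,ds$, and define
$$
N(r)=\mathbb E^r\int_0^\infty Z_t^p\,dt,\qquad
U(r)=\mathbb E^r\bigg[\Big(\int_0^\infty Z_t^p\,dt\Big)^{1-\alpha}\bigg].
$$
Here $N^{1-\alpha}$ is the upper bound of \cite{S}, and $U$ is our
barrier. By Jensen's inequality, $U\le N^{1-\alpha}$.

For $\lambda>0$ and Borel $g\colon\mathcal O\to[0,\infty]$ set
$$
R_\lambda g(r)=\mathbb E^r\int_0^\infty\e^{-\lambda t}Z_t\,g(r_t)\,dt.
$$
These operators preserve order and satisfy the resolvent identity
\begin{equation}\label{res}
R_\lambda g+\lambda R_\lambda R_\kappa g
=R_\kappa g+\kappa R_\lambda R_\kappa g,\qquad \lambda,\kappa>0.
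\end{equation}
Indeed, by the Markov property and Tonelli's theorem,
$R_\lambda R_\kappa g$ is obtained from $R_\lambda g$ on replacing
$\e^{-\lambda t}$ by $k(t)=\int_0^t\e^{-\lambda s-\kappa(t-s)}ds$, and
$\e^{-\lambda t}+\lambda k(t)=\e^{-\kappa t}+\kappa k(t)$.

The truncation of $F$ at level $m>0$ is
$$
F_m(x)=\max_{0\le c\le m}(c^\alpha-\alpha cx)=
\begin{cases}
m^\alpha-\alpha mx,&0\le x\le m^{\alpha-1},\\
F(x),&x>m^{\alpha-1}.
\end{cases}
$$
It is convex and Lipschitz, it is non-decreasing in $m$, and
$0<F_m\le\min\{m^\alpha,F\}$. Its least slope is $-\alpha m$, so
$x\mapsto F_m(x)+\lambda x$ is non-decreasing exactly when
$\lambda\ge\alpha m$.

\section{Solution to Problem A}

We first state the result in a form that involves no function space.

\begin{theorem}\label{t-main}
Suppose that $U$ is locally bounded on $\mathcal O$, as is the case if
$N$ is. For each $m>0$ choose $\lambda_m\ge\alpha m$, and let
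\begin{equation}\label{scheme}
K^m_0=0,\qquad
K^m_{n+1}=R_{\lambda_m}\big(F_m(K^m_n)+\lambda_mK^m_n\big).
\end{equation}
Then $K^m_n$ is non-decreasing in $n$, its pointwise limit $K^m$ is
non-decreasing in $m$, and
\begin{equation}\label{limit}
K=\lim_{m\to\infty}\lim_{n\to\infty}K^m_n
\end{equation}
is a $C^2$ solution of \eqref{hjb} which satisfies \eqref{trans} and
$0<K\le U\le N^{1-\alpha}$.
\end{theorem}

In \cite{S} the scheme runs in a Banach space $E$ of continuous functions
on $\mathcal O$. As usual, point evaluations are understood to be
continuous on $E$. Four hypotheses \textbf{(H.1)}--\textbf{(H.4)} are
imposed there, of which we use only the following.

\smallskip\noindent\textbf{(H.2)} If $0\le\varphi\in E$ and
$f\colon[0,\infty)\to[0,\infty)$ is bounded and Lipschitz, then
$f(\varphi)\in E$.

\smallskip\noindent\textbf{(H.3)} The formula
$P_t\varphi(r)=\e^{\gamma t}\,\mathbb E^rZ_t\varphi(r_t)$ defines a
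$C_0$-semigroup on $E$.

\smallskip\noindent\textbf{(H.4$'$)} $N$ is finite and continuous.

\smallskip\noindent The last is a part of \textbf{(H.4)}, which requires
among other things that $N^{1-\alpha}\in C^2(\mathcal O)$. Let
$\mathcal A$ be the generator of $(P_t)$, and fix $M,\vartheta$ with
$\|P_t\|\le M\e^{\vartheta t}$. The next statement is
\cite[Theorem 2]{S}, with its monotonicity clause made precise.

\begin{theorem}\label{t-S}
Assume \textbf{(H.2)}, \textbf{(H.3)} and \textbf{(H.4$'$)}. Then
\eqref{hjb} has a $C^2$ solution $K$ satisfying \eqref{trans} and
$0<K\le N^{1-\alpha}$. Let $\lambda_m$ be any points of the resolvent set
of $\mathcal A-\gamma$ such that $x\mapsto F_m(x)+\lambda_mx$ is
non-decreasing. Then $K$ is the double limit \eqref{limit} of
\begin{equation}\label{schemeE}
K^m_0=0,\qquad K^m_{n+1}=(\lambda_m+\gamma-\mathcal A)^{-1}
\big(F_m(K^m_n)+\lambda_mK^m_n\big).
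\end{equation}
More precisely, the resolvent in \eqref{schemeE} is a positive operator
whenever $\lambda_m+\gamma>\vartheta$, hence for all large $m$. For every
$m$ at which it is positive, \eqref{schemeE} is well defined in $E$ and
coincides with \eqref{scheme}, so the monotonicity assertions of Theorem
\ref{t-main} apply.
\end{theorem}

Both theorems are proved in Section \ref{s-proof}.

\begin{remark}
In \cite{S} the array $K^m_n$ is said to be non-decreasing in both
indices. What is proved there about $m$ is the monotonicity of $K^m$, and
for fixed $n\ge1$ the assertion is false. Indeed, if $q\le0$, as in the
invariant interval model of \cite{S}, then $\lambda R_\lambda1\le1$, and
induction gives
$$
0<K^m_n\le nm^\alpha/\lambda_m\le nm^{\alpha-1}/\alpha\longrightarrow0
\qquad(m\to\infty).
$$
\end{remark}

\begin{remark}
The proof in \cite{S} takes positivity of the resolvent for granted. It
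does hold for every $m$ with the choice of $\lambda_m$ in
\cite[Remark 2]{S}. It also holds in both models treated there, where
one can take $\vartheta<\gamma$. The Appendix shows that under
\textbf{(H.1)}--\textbf{(H.4)} alone it can fail for small $m$, and that
\eqref{schemeE} may then be undefined. Small $m$ play no role in
\eqref{limit}.
\end{remark}

\section{An integral form of the equation}

We recall Green's formula for a one-dimensional diffusion (see
\cite[Section 5.5]{KS}). Fix $[a,b]\subset\mathcal O$, and let $\tau$ be
the exit time of $(r_t)$ from $(a,b)$. Let $h$ be the scale function with
$h(a)=0$ and $h(b)=1$. Thus $h'(r)$ is a positive multiple of
$\exp(-\int_a^r2\mu/\sigma^2)$, and $Qu=\frac12\sigma^2h'\,(u'/h')'$. For
bounded Borel $f$ on $[a,b]$ put
$$
Gf(r)=(1-h(r))\int_a^r\frac{2hf}{\sigma^2h'}\,dy
+h(r)\int_r^b\frac{2(1-h)f}{\sigma^2h'}\,dy .
$$
The function $Gf$ is continuous and vanishes at $a$ and $b$. If $f$ is
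continuous, differentiation shows that $Gf\in C^2$ and $QGf=-f$. Since
also $Qh=0$, Dynkin's formula applied to $G1$, $h$ and $Gf$ gives
\begin{equation}\label{green}
\mathbb E^r\tau<\infty,\qquad\mathbb P^r(r_\tau=b)=h(r),\qquad
\mathbb E^r\int_0^\tau f(r_t)\,dt=Gf(r).
\end{equation}
The last equality extends from continuous to bounded Borel $f$, because
each side is the integral of $f$ against a finite measure.

\begin{df}
Let $u$ and $f$ be locally bounded Borel functions on $\mathcal O$. We
say that $Qu+f=0$ \textit{in integral form} if, on every
$[a,b]\subset\mathcal O$,
\begin{equation}\label{int}
u=u(a)(1-h)+u(b)h+Gf .
\end{equation}
\end{df}

By the properties of $G$, such a $u$ is continuous. If $f$ is continuous
as well, then $u\in C^2(\mathcal O)$ and $Qu+f=0$ pointwise.

\begin{lemma}\label{l-int}
If $g\ge0$ is Borel and both $g$ and $u=R_\lambda g$ are locally bounded,
then $Qu+(q-\lambda)u+g=0$ in integral form.
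\end{lemma}

\noindent\textbf{Proof} Let
$\eta_t=\int_t^\infty\e^{-\lambda(s-t)}(Z_s/Z_t)\,g(r_s)\,ds$. Since
$\mathbb E^r\eta_0=u(r)$ is finite, almost every path of $\eta$ is finite
and locally absolutely continuous. Differentiating it and integrating
over $[0,\tau]$ gives
$$
\eta_0=\eta_\tau+\int_0^\tau\big((q(r_t)-\lambda)\eta_t+g(r_t)\big)\,dt .
$$
By the strong Markov property,
$\mathbb E^r[\eta_\tau\mid\mathcal F_\tau]=u(r_\tau)$ and
$\mathbb E^r[\eta_t\mid\mathcal F_t]=u(r_t)$. In particular
$\mathbb E^r\int_0^\tau\eta_t\,dt=Gu(r)<\infty$, which justifies Fubini's
theorem when we take expectations. We obtain
$$
u(r)=\mathbb E^ru(r_\tau)
+\mathbb E^r\int_0^\tau\big((q-\lambda)u+g\big)(r_t)\,dt ,
$$
and by \eqref{green} this is \eqref{int}. $_\square$

\section{The truncated equations}

In this section the assumptions of Theorem \ref{t-main} are in force. For
Borel $u\colon\mathcal O\to[0,\infty)$ write
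$$
T_mu=R_{\lambda_m}\big(F_m(u)+\lambda_mu\big).
$$
Since $\lambda_m\ge\alpha m$, the map $T_m$ preserves order.

\begin{lemma}\label{l-U}
We have $T_mU\le U$ for every $m$, and $\mathbb E^rZ_tU(r_t)\to0$ as
$t\to\infty$ for every $r\in\mathcal O$.
\end{lemma}

\noindent\textbf{Proof} Put $Y_t=\int_t^\infty Z_s^p\,ds$ and
$\xi_t=Y_t^{1-\alpha}/Z_t$. The Markov property gives
$\mathbb E^r[\xi_t\mid\mathcal F_t]=U(r_t)$. As
$\mathbb E^rY_0^{1-\alpha}=U(r)<\infty$, we have $Y_t\downarrow0$ almost
surely, and by dominated convergence
$$
\mathbb E^rZ_tU(r_t)=\mathbb E^rY_t^{1-\alpha}\longrightarrow0 .
$$
Next, along almost every path,
$$
-\frac{d}{dt}(Z_t\xi_t)=(1-\alpha)Y_t^{-\alpha}Z_t^p=Z_tF(\xi_t).
$$
Integrating the derivative of $\e^{-\lambda_mt}Z_t\xi_t$ therefore yields
$$
\xi_0=\int_0^\infty\e^{-\lambda_mt}Z_t\big(F(\xi_t)+\lambda_m\xi_t\big)\,dt .
$$
Since $F\ge F_m$ and $F_m$ is convex, Jensen's inequality gives
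$$
\mathbb E^r[F(\xi_t)+\lambda_m\xi_t\mid\mathcal F_t]
\ge F_m(U(r_t))+\lambda_mU(r_t).
$$
Hence $U(r)=\mathbb E^r\xi_0\ge T_mU(r)$. $_\square$

\begin{prop}\label{p-m}
The iterates \eqref{scheme} increase with $n$ to a function $K^m$ such
that $T_mK^m=K^m$ and $0<K^m\le U$. This function is non-decreasing in
$m$ and does not depend on the choice of $\lambda_m$.
\end{prop}

\noindent\textbf{Proof} We have $K^m_1=m^\alpha R_{\lambda_m}1>0=K^m_0$,
and $T_m$ preserves order. By induction the iterates increase, and their
limit satisfies
\begin{equation}\label{min}
K^m\le u\quad\text{whenever}\quad u\ge0\ \text{ and }\ T_mu\le u .
\end{equation}
Thus $K^m\le U$ by Lemma \ref{l-U}, and $T_mK^m=K^m$ by monotone
convergence.

Now let $l\ge m$, and write $u=K^l$, $\kappa=\lambda_l$,
$\lambda=\lambda_m$. Apply \eqref{res} to $g=F_l(u)+\kappa u$, for which
$R_\kappa g=u$:
$$
R_\lambda F_l(u)+\kappa R_\lambda u+\lambda R_\lambda u
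=u+\kappa R_\lambda u .
$$
The term $\kappa R_\lambda u$ is finite, because
$\lambda R_\lambda u\le T_mU\le U$. Cancelling it and using $F_l\ge F_m$,
we get
$$
u=R_\lambda\big(F_l(u)+\lambda u\big)\ge T_mu .
$$
So $K^m\le K^l$ by \eqref{min}. The same argument with $l=m$ and any two
values $\kappa,\lambda\ge\alpha m$ proves the last assertion. $_\square$

\section{Proofs of Theorems \ref{t-main} and \ref{t-S}}\label{s-proof}

\noindent\textbf{Proof of Theorem \ref{t-main}} By Proposition \ref{p-m},
the limit $K$ exists, is independent of $\{\lambda_m\}$ and satisfies
$0<K\le U$. It remains to prove \eqref{hjb} and \eqref{trans}.

\smallskip\textbf{Step 1.} Apply Lemma \ref{l-int} to $K^m=T_mK^m$. The
terms containing $\lambda_m$ cancel, so that on each
$[a,b]\subset\mathcal O$
\begin{equation}\label{int-m}
K^m=K^m(a)(1-h)+K^m(b)h+G\big(qK^m+F_m(K^m)\big).
\end{equation}
In particular $K^1$ is continuous, and $\delta=\min_{[a,b]}K^1>0$. For
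$m\ge1$ we have $\delta\le K^m\le\sup_{[a,b]}U$ on $[a,b]$. Once
$m^{\alpha-1}<\delta$, we also have $F_m(K^m)=F(K^m)\le F(\delta)$ there.
By bounded convergence in \eqref{int-m}, $QK+qK+F(K)=0$ in integral form.
Hence $K$ is continuous. Then so is $qK+F(K)$, and therefore $K$ is a
$C^2$ solution of \eqref{hjb}.

\smallskip\textbf{Step 2.} On $\{\tau_A\le n\}$ we have $V_{\tau_n}=0$. On
$\{\tau_A>n\}$ we have $\tau_n=n$ and $0<V_n\le v\exp\int_0^nr_s\,ds$,
since $C\ge0$. Consequently
$$
0\le\mathbb E^r\,\e^{-\gamma\tau_n}K(r_{\tau_n})V_{\tau_n}^\alpha
\le v^\alpha\,\mathbb E^rZ_nU(r_n),
$$
and the right-hand side tends to $0$ by Lemma \ref{l-U}. $_\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{t-S}} We have
$\lambda_m\ge\alpha m$, and Theorem \ref{t-main} applies by
\textbf{(H.4$'$)}. So we only need to compare the two schemes. Put
$J=(\lambda_m+\gamma-\mathcal A)^{-1}$ and
$S_t=\e^{-(\lambda_m+\gamma)t}P_t$. As for any $C_0$-semigroup,
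\begin{equation}\label{J}
Jg=\int_0^tS_sg\,ds+S_tJg,\qquad g\in E,\quad t\ge0.
\end{equation}
Let $0\le g\in E$. If $\lambda_m+\gamma>\vartheta$, then $\|S_t\|\to0$, so
$Jg=R_{\lambda_m}g$ and $J$ is positive. If we know only that $J$ is
positive, then \eqref{J} with $Jg$ in place of $g$ gives
$\int_0^\infty S_sJg(r)\,ds\le J^2g(r)<\infty$. Thus $S_tJg(r)\to0$ along
some sequence $t\to\infty$, and again $Jg(r)=R_{\lambda_m}g(r)$.

By \textbf{(H.2)}, $F_m(u)+\lambda_mu$ is a non-negative element of $E$
whenever $u$ is. Induction on $n$ now shows that \eqref{schemeE} is well
defined and agrees with \eqref{scheme}. $_\square$

\section{Vasicek and invariant interval models}

To apply Theorem \ref{t-main} to the two models of \cite{S}, one needs
only the elementary bounds on $N$ found there. We repeat them.

Let $dr_t=(a-br_t)\,dt+\sigma\,dW_t$ with constants $a,b,\sigma>0$. Then
$\int_0^tr_s\,ds$ is Gaussian, with mean at most $(|r|+at)/b$ and variance
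at most $\sigma^2t/b^2$. Hence
$$
\mathbb E^rZ_t^p\le\e^{p\alpha|r|/b-p(\gamma-\gamma_0)t},\qquad
\gamma_0=\frac{\alpha a}{b}+\frac{\alpha^2\sigma^2}{2(1-\alpha)b^2},
$$
and Theorem \ref{t-main} applies for all $\gamma>\gamma_0$. For
comparison, \cite[Theorem 5]{S} imposes two lower bounds on $\gamma$, one
of which is $\gamma_0$ with its second term doubled.

If instead $\mathcal O=(a,b)$ is bounded and $\alpha b<\gamma$, then
$N\le(1-\alpha)/(\gamma-\alpha b)$, and Theorem \ref{t-main} applies again.

\section*{Appendix -- a resolvent which is not positive}

This example is not used in the proofs. It shows that the positivity
qualification in Theorem \ref{t-S} cannot be dropped, even under all four
hypotheses of \cite{S}.

Let $\alpha=15/16$, $\gamma=1$ and $r_t=\rho(X_t)$, where
$X_t=x+\sqrt2\,W_t$ and $\rho(x)=(1+\e^{-3x})^{-1}$. This is \eqref{r} on
$\mathcal O=(0,1)$ with $\mu(r)=9r(1-r)(1-2r)$ and
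$\sigma(r)=3\sqrt2\,r(1-r)$. We work in the variable $x$, in which
$Q=d^2/dx^2$. Let $E_0$ consist of the continuous $\psi$ with
$\e^{-2x}\psi(x)\to0$ as $|x|\to\infty$, normed by
$\sup_x\e^{-2x}|\psi(x)|$. Let $E=\mathbb R\oplus E_0$, where $\mathbb R$
stands for the constant functions. Note that $\rho\in E_0$.

\smallskip\textbf{Step 1.} We check the hypotheses. Hypothesis
\textbf{(H.1)} asks, for $\varphi\in E$ and fixed $t$, that the values of
$\e^{\gamma s}Z_s\varphi(X_s)$ and of its time integral at stopping times
bounded by $t$ be uniformly integrable. They are dominated by a multiple
of the integrable variable $1+\exp(2\sup_{s\le t}X_s)$. Hypothesis
\textbf{(H.2)} follows from $|f(c+\psi)-f(c)|\le{\rm Lip}(f)\,|\psi|$.

The semigroup of $X$ fixes the constants. On $E_0$ it is conjugate, through
multiplication by $\e^{2x}$, to $\e^{4t}$ times the semigroup of $X_t+4t$ on
$C_0(\mathbb R)$. It is therefore strongly continuous on $E$.
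Multiplication by $\alpha\rho$ is bounded on $E$, and expanding the
exponential in $P_t$ gives the corresponding perturbation series. So
\textbf{(H.3)} holds, with $\mathcal Au=u''+\alpha\rho u$ on the domain
$\mathbb R\oplus D_0$, where
$D_0=\{\psi\in C^2\colon\psi,\psi',\psi''\in E_0\}$.

Since $-1\le q\le-1/16$, we have $1/16\le N\le1$ and
$Z_tN^{1-\alpha}(X_t)\le\e^{-t/16}$. This gives the decay and the uniform
integrability that \textbf{(H.4)} requires of this process. Further,
$Z_t^p=\exp(-16t+15\int_0^t\rho(X_s)\,ds)$, so Duhamel's formula gives
$$
N=\tfrac18\e^{-4|\cdot|}*(1+15\rho N).
$$
As $\rho(x+y)\le\e^{3|y|}\rho(x)$, the functions $N-1/16$, $N'$ and
$N''=16N-1-15\rho N$ are continuous and bounded in modulus by multiples
of $\rho$. Hence $N^{1-\alpha}\in C^2\cap E$ and
$(Q+\alpha\rho)N^{1-\alpha}\in E$, which is the rest of \textbf{(H.4)}.

\smallskip\textbf{Step 2.} Take $m=1$ and $\lambda_1=1\ge\alpha m$. The
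inverse of $d^2/dx^2\colon D_0\to E_0$ is the positive operator
$$
I\phi(x)=\int_{-\infty}^x(x-y)\phi(y)\,dy,
$$
whose norm on $E_0$ is at most $1/4$. Thus $B\psi=I((2-\alpha\rho)\psi)$
defines a positive operator of norm at most $1/2$. For $c\in\mathbb R$ and
$\phi\in E_0$, the equation $(2-\mathcal A)u=c+\phi$ is equivalent to
$$
u=c/2+\psi,\qquad\psi\in E_0,\qquad\psi=B\psi-I(\phi+c\alpha\rho/2).
$$
The Neumann series solves it uniquely and boundedly, so $\lambda_1$ lies in
the resolvent set of $\mathcal A-\gamma$. However, the first iterate in
\eqref{schemeE} is
$$
K^1_1=(2-\mathcal A)^{-1}1=\frac12-\frac\alpha2\sum_{j\ge0}B^jI\rho
\le\frac12-\frac\alpha2\,I\rho ,
$$
which tends to $-\infty$ as $x\to\infty$. So $K^1_1\ge K^1_0$ fails, and
$F_1(K^1_1)$ is not defined.

\begin{thebibliography}{99}

\bibitem{AGHH} E. Abi Jaber, F. Gutekunst, M. Herdegen and D. Hobson,
\emph{Optimal investment and consumption in financial markets with
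integrated variance clocks}, arXiv:2609.26349 (2026).

\bibitem{B} D. Blackwell, \emph{Positive dynamic programming}, Proc. Fifth
Berkeley Sympos. Math. Statist. Probab., Vol. I, 1967, 415--418.

\bibitem{DB} M. H. A. Davis and G. Burstein, \emph{A deterministic approach
to stochastic optimal control with application to anticipative control},
Stochastics Stochastics Rep. 40 (1992), 203--256.

\bibitem{FP} W. H. Fleming and T. Pang, \emph{An application of stochastic
control theory to financial economics}, SIAM J. Control Optim. 43 (2004),
502--531.

\bibitem{GW1} P. Guasoni and G. Wang, \emph{Consumption and investment with
interest rate risk}, J. Math. Anal. Appl. 476 (2019), 215--239.

\bibitem{GW2} P. Guasoni and G. Wang, \emph{Consumption in incomplete
markets}, Finance Stoch. 24 (2020), 383--422.

\bibitem{GHH} F. Gutekunst, M. Herdegen and D. Hobson, \emph{Optimal
investment and consumption in a stochastic factor model},
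arXiv:2509.09452 (2025).

\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and
Stochastic Calculus}, 2nd ed., Springer, 1991.

\bibitem{Merton} R. C. Merton, \emph{Lifetime portfolio selection under
uncertainty: the continuous-time case}, Rev. Econom. Statist. 51 (1969),
247--257.

\bibitem{Sat} D. H. Sattinger, \emph{Monotone methods in nonlinear elliptic
and parabolic boundary value problems}, Indiana Univ. Math. J. 21 (1972),
979--1000.

\bibitem{S} D. Synowiec, \emph{Optimal consumption problem in a diffusion
short-rate model}, arXiv:0910.0378 (2009).

\bibitem{T} J. Trybu{\l}a, \emph{Optimal consumption problem in the Vasicek
model}, Opuscula Math. 35 (2015), 547--560.

\bibitem{YZ} F. Ye and E. Zhou, \emph{Information relaxation and dual
formulation of controlled Markov diffusions}, arXiv:1303.2388 (2013).

\bibitem{Z} D. Zawisza, \emph{Smooth solutions to discounted reward control
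problems with unbounded discount rate and financial applications},
arXiv:1602.00899 (2016).

\end{thebibliography}

\end{document}
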